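# HALF THE LINEAR RATE IS FREE: THE EXACT TRADE-OFF BETWEEN SPEED AND SAMPLES FOR CONTRACTIVE STOCHASTIC VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Variable sample-size schemes can solve strongly monotone stochastic variational inequality (SVI) problems at a linear rate with a number of samples of optimal order. We ask how fast the rate can be if the constant must be optimal too. Samples are unbiased with variance at most $\nu^2$, sample-sizes are fixed in advance, and errors are measured in the worst case over all dimensions.

Suppose $I-\frac{2}{L+\mu}F$ is a contraction with factor $\gamma=\frac{L-\mu}{L+\mu}$. Among all randomized schemes whose mean-squared error after $K$ rounds decays like $\rho^K$, we find the least possible upper limit of error times sample count. It equals the statistical limit $\nu^2/\mu^2$ precisely when $\rho\ge\gamma$, that is, up to half of the deterministic exponent. For $\gamma^2<\rho<\gamma$, it is larger by the factor $1+\frac{(\gamma-\rho)^2}{(1-\rho)(\rho-\gamma^2)}$. The same law holds for unbiased evaluations of the Yosida approximation of a strongly monotone operator. For maps that are only $\mu$-strongly monotone and $L$-Lipschitz, we prove a stronger lower bound as $L/\mu\to\infty$. It is attained in that limit for unconstrained affine maps with additive noise.

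## 1 INTRODUCTION

Given a closed and convex set $X\subseteq\mathbb R^n$ and a map $F(x)\triangleq\mathbb E[G(x,\xi)]$, the problem SVI$(X,F)$ asks for an $x^*\in X$ such that
$$(y-x^*)^TF(x^*)\ge0,\qquad\forall y\in X.$$
Suppose $F$ is $\mu$-strongly monotone and $L$-Lipschitz, and let $\kappa\triangleq L/\mu$. Jalilzadeh and Shanbhag (2019) proposed an averaging scheme (**VS-Ave**) with geometrically increasing sample-sizes. Its mean-squared error decays like $(1-\frac1{\kappa+2})^k$, and it reaches accuracy $\epsilon$ with $\mathcal O(\epsilon^{-\beta})$ samples for any $\beta>1$. They also formulated a relaxed proximal point iteration driven by noisy values of the Yosida approximation.

The orders of magnitude are now well understood. For a given linearly convergent recursion, Pasupathy et al. (2018) identified the growth rates of the sample-size that preserve the Monte Carlo order of the error. The optimal order $\kappa\log(1/\epsilon)+\nu^2/(\mu^2\epsilon)$ is attained by operator extrapolation (Kotsalis et al. 2022; Ji et al. 2026). Novoselov et al. (2026) gave lower bounds on the number of rounds up to constants, and Shehu (2026) studied the oracle complexity of stochastic fixed-point iterations.

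Sharp constants are known at the two extremes. If the number of rounds is immaterial, averaging is statistically efficient (Polyak and Juditsky 1992). If there is no noise, the exact complexity of contractions is known (Nemirovsky 1992; Park and Ryu 2022), and optimal rates for affine maps come from polynomial approximation in the complex plane (Azizian et al. 2020; Shugart and Altschuler 2025). Between these extremes, Lei and Shanbhag (2020) computed limiting covariances of particular schemes with geometric sample-sizes. To the best of our knowledge, no result for arbitrary schemes says whether the best rate and the best statistical constant can be had together. We show that they cannot.

**(I). The exact trade-off for contractive problems.** Suppose $I-\frac2{L+\mu}F$ is a $\gamma$-contraction, so that the best deterministic rate for the squared error is $\gamma^2$. In Section 3, we determine the least number of samples, relative to the statistical limit, with which a rate $\rho$ can be sustained over all rounds. There is no penalty for $\rho\ge\gamma$, and the penalty grows to infinity as $\rho\downarrow\gamma^2$. For geometric sample-sizes with $\rho<\gamma$ and a large enough initial distance, we also obtain the exact minimax error at a finite horizon. When the operator is strongly monotone and the noise is unbiased, the proximal iteration of Jalilzadeh and Shanbhag, suitably relaxed, attains the entire optimal curve.

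**(II). Limits for strongly monotone and Lipschitz maps.** In Section 4, we turn to the class treated by (**VS-Ave**). Let $c_*\triangleq4/(3\sqrt3)$. As $\kappa\to\infty$, a rate $1-s/\kappa$ per round is impossible for $s>2c_*$, and it multiplies the sample count by at least $c_*^2/(s(2c_*-s))$ for $c_*<s<2c_*$. This curve is attained in the limit for unconstrained affine maps with additive noise. For nonlinear maps in this class, we prove only the lower bound.

Both results rest on one observation, developed in Section 2. A sample drawn $m$ rounds before the end can be passed through the map at most $m$ times, and under fast growth most samples are recent. We construct problems whose solution has a component at every depth $m$, each of which must be estimated from the samples that are old enough to reach it.

## 2 LOWER BOUNDS FOR VARIABLE SAMPLE-SIZE SCHEMES

Fix $0<\mu<L$ and $\nu,D>0$, and let $\gamma\triangleq\frac{L-\mu}{L+\mu}$. In every problem considered, $0\in X$, $\|x^*\|\le D$, and $\mathbb E\|G(x,\xi)-F(x)\|^2\le\nu^2$ for all $x\in X$. The map satisfies one of the following.

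**Assumption 1** $F$ is $\mu$-strongly monotone and $L$-Lipschitz on $X$.

**Assumption 2** $I-\frac2{L+\mu}F$ is $\gamma$-Lipschitz on $X$. Equivalently, for all $x,y\in X$,
$$\big\langle F(x)-F(y)-\mu(x-y),\ L(x-y)-(F(x)-F(y))\big\rangle\ge0.\tag{1}$$

Assumption 2 implies Assumption 1. It covers $F=I-S$ for every $\gamma$-contraction $S$, with $\mu=1-\gamma$ and $L=1+\gamma$.

A **scheme** has deterministic sample-sizes $N_1,N_2,\ldots$. In round $k$ it draws $N_k$ new i.i.d. samples and evaluates $G$ at finitely many pairs $(x,\xi)$, where $\xi$ may be any sample drawn so far. The pairs are arbitrary measurable functions of a private random seed and the answers from earlier rounds. The scheme then reports an estimate $\hat x_k$. It may know $X,\mu,L,\nu,D$. Its sample-sizes and its number of evaluations in each round do not depend on the dimension. A mini-batch at a single point is a special case, and projections are free.

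Let $M_K\triangleq\sum_{k=1}^KN_k$, with $M_K\triangleq0$ for $K\le0$. Let $r_K$ be the supremum of $\mathbb E\|\hat x_K-x^*\|^2$ over the class of problems under consideration, in all dimensions. We define the **rate** and the **cost** of a scheme by
$$\text{rate}\triangleq\limsup_{K\to\infty}r_K^{1/K},\qquad\text{cost}\triangleq\limsup_{K\to\infty}\frac{\mu^2M_Kr_K}{\nu^2}.$$
A cost of one is what the sample mean achieves when $G(x,\xi)=\mu(x-x^*)+\xi$. For $\rho\in(0,1)$, let $\mathcal C(\rho)$ be the infimum of the cost over all schemes of rate at most $\rho$, with $\inf\emptyset=\infty$.

Our first lemma reduces arbitrary schemes to polynomials. Conditioning a random rotation on past queries is a known device (Simchowitz et al. 2018; Chewi et al. 2023). Here we also keep track of the age of each sample.

**Lemma 1** Let $A$ be a linear operator on a real Hilbert space satisfying Assumption 1 (respectively, Assumption 2), and let $\|v\|\le D$ and $\|e\|\le1$. Let $k(i)$ be the round in which sample $i$ is drawn. Over the corresponding class, every scheme satisfies
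$$r_K\ \ge\ \mathcal V_K\triangleq\inf\Big\{\Big\|v-\sum_{i=1}^{M_K}P_i(A)Av\Big\|^2+\nu^2\sum_{i=1}^{M_K}\|P_i(A)e\|^2\Big\},\tag{2}$$
where $P_i$ ranges over real polynomials of degree at most $K-k(i)$. The bound already holds for affine maps on $X=\mathbb R^n$ with additive i.i.d. noise.

*Proof.* Compress $A$ to $\operatorname{span}\{A^mv,A^me:0\le m\le K\}$. This preserves either assumption and does not change $\mathcal V_K$. We may therefore suppose that $A$ acts on $\mathbb R^\ell$.

Let $f_0,\ldots,f_{d-1}$ be the standard basis of $\mathbb R^d$, let $\mathbf A\triangleq I_d\otimes A$, and let $\xi$ be uniform on $\{\pm f_1,\ldots,\pm f_{d-1}\}$. For an orthogonal matrix $Q$ of order $d\ell$, define
$$G_Q(x,\xi)\triangleq Q\big[\mathbf AQ^Tx-u(\xi)\big],\qquad u(\xi)\triangleq f_0\otimes Av+\nu\,\xi\otimes e.$$
This problem belongs to the class, and its solution is $x^*=Q(f_0\otimes v)$. We draw $Q$ from the Haar measure and bound the average error.

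We expose $Q$ gradually, maintaining a $\sigma$-field $\mathcal H$ and an $\mathcal H$-measurable subspace $V$. The invariant is that $Q|_V$ is $\mathcal H$-measurable and that, given $\mathcal H$, the matrix $Q$ is uniform among orthogonal matrices with this restriction. Initially $V=\{0\}$, and $\mathcal H$ is generated by the seed and all the samples. Each round has two stages.

(a) For each query point $x$ of the round, reveal $Q^Tx$ and add it to $V$.

(b) Afterwards, for each queried pair, let $y=\mathbf AQ^Tx-u(\xi)$, reveal the answer $Qy$, and add $y$ to $V$.

After round $K$, we apply (a) to $\hat x_K$. Each step reveals the image of an $\mathcal H$-measurable vector under $Q$ or $Q^T$. The invariant is therefore preserved, by invariance of the Haar measure.

Consider the $j$th step of type (a). If $x\notin QV$, then $Q^Tx$ is an element of $V$ plus a multiple of a vector $\zeta$ that is conditionally uniform on the unit sphere of $V^\perp$. Draw a fresh standard Gaussian vector $g'$ and put
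$$g_j\triangleq\Pi_Vg'+\|\Pi_{V^\perp}g'\|\,\zeta.$$
If $x\in QV$, put $g_j\triangleq g'$. In both cases $g_j$ is standard Gaussian given the past, and $Q^Tx\in V+\mathbb Rg_j$. We add $g'$ to $\mathcal H$. The resulting vectors $g_1,\ldots,g_J$ are i.i.d. and independent of the samples, and $J$ does not depend on $d$.

View each $g_j$ as a $d\times\ell$ matrix, and let $\mathcal G\subseteq\mathbb R^d$ be the span of all their columns. The space $\mathcal G\otimes\mathbb R^\ell$ contains every $g_j$ and is invariant under $\mathbf A$. By induction, at the end of round $k$,
$$V\subseteq\operatorname{span}\{\mathbf A^mu(\xi_i):k(i)+m\le k\}+\mathcal G\otimes\mathbb R^\ell.$$
Consequently $Q^T(\hat x_K-x^*)\in z+\mathcal G\otimes\mathbb R^\ell$, where, for some admissible polynomials,
$$z=f_0\otimes\Big(\sum_iP_i(A)Av-v\Big)+\nu\sum_i\xi_i\otimes P_i(A)e.$$

Let $\mathcal E\triangleq\operatorname{span}\{f_0,\xi_1,\ldots,\xi_{M_K}\}$ and $\varepsilon\triangleq\|\Pi_{\mathcal G}\Pi_{\mathcal E}\|_F^2$. Projecting onto $\mathcal G^\perp\otimes\mathbb R^\ell$ gives $\|\hat x_K-x^*\|^2\ge(1-\varepsilon)\|z\|^2$. Since $\mathcal G$ is independent of $\mathcal E$ and has a rotation-invariant law, $\mathbb E[\varepsilon]\le J\ell(M_K+1)/d$. With probability at least $1-M_K^2/(d-1)$, the vectors $f_0,\xi_1,\ldots,\xi_{M_K}$ are orthonormal, and then $\|z\|^2\ge\mathcal V_K$. Hence
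$$r_K\ge\Big(1-\frac{M_K^2}{d-1}-\frac{J\ell(M_K+1)}d\Big)\mathcal V_K.$$
The result follows by letting $d\to\infty$. ∎

Next, we choose $A$, $v$ and $e$. Let $\mathcal L$ be the real Hilbert space of square-integrable functions on the unit circle with real Fourier coefficients. The functions $w^m$, $m\in\mathbb Z$, form an orthonormal basis.

Call $\psi$ a **symbol** if it is continuous on $|w|\ge1$, is holomorphic on $|w|>1$ with real Laurent coefficients and a simple pole at infinity, and has exactly one zero, a simple one at a real point $1/q>1$. Then
$$\frac1{\psi(w)}=\frac R{1-qw}+h(w),\qquad R\triangleq-\frac q{\psi'(1/q)},\tag{3}$$
where $h$ is holomorphic on $|w|>1$, continuous up to the circle, and zero at infinity. For $b\in(0,1)$, define
$$e(w)\triangleq\frac{\sqrt{1-b^2}}{1-b/w},\qquad a_0\triangleq\frac R{1-qb}+h(1/b),\qquad a_m\triangleq\frac{Rq^m\sqrt{1-b^2}}{1-qb}\quad(m\ge1).\tag{4}$$

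**Lemma 2** Suppose multiplication by a symbol $\psi$ on $\mathcal L$ satisfies Assumption 1 (respectively, Assumption 2). Let $b\in(0,1)$ and $M_*\triangleq\nu^2\|e/\psi\|^2/D^2$. The following hold over the corresponding class.

(i) For every scheme and every $K$,
$$r_K\ge\nu^2\sum_{m=0}^\infty\frac{a_m^2}{M_*+M_{K-m}}.\tag{5}$$

(ii) Every scheme has rate at least $q^2$, and $\mathcal C(\rho)=\infty$ for $\rho\le q^2$. For $q^2<\rho<1$,
$$\mathcal C(\rho)\ge\mu^2\sum_{m=0}^\infty a_m^2\rho^{-m}=\mu^2\Big(a_0^2+\frac{R^2q^2(1-b^2)}{(1-qb)^2(\rho-q^2)}\Big).\tag{6}$$

*Proof.* (i) Apply Lemma 1 with $A$ the multiplication by $\psi$, with $e$ as in (4), and with $v=te/\psi$, where $t\triangleq D/\|e/\psi\|$. Thus $Av=te$ and $M_*=\nu^2/t^2$.

The function $e$ has norm one and contains only nonpositive powers of $w$. Hence $\phi_0\triangleq e$ and $\phi_m\triangleq w^m$, $m\ge1$, are orthonormal. Since $|e|^2$ is the Poisson kernel at $b$, equation (3) gives $\langle e/\psi,\phi_0\rangle=a_0$. The product $he$ contains no positive powers, so for $m\ge1$,
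$$\langle e/\psi,\phi_m\rangle=R\sqrt{1-b^2}\sum_{j\ge0}q^{m+j}b^j=a_m.$$

Let $p_{i,m}\triangleq\langle P_i(\psi)e,\phi_m\rangle$. The highest power of $w$ in $\psi$ is the first, so $p_{i,m}=0$ whenever $m>K-k(i)$. For each $m$, at most $M_{K-m}$ of these numbers are therefore nonzero. By Bessel's inequality and then the Cauchy–Schwarz inequality, the expression minimized in (2) is at least
$$\sum_{m\ge0}\Big[t^2\Big(a_m-\sum_ip_{i,m}\Big)^2+\nu^2\sum_ip_{i,m}^2\Big]\ge\sum_{m\ge0}\frac{a_m^2}{t^{-2}+M_{K-m}/\nu^2}.$$
Thus the right side of (5) is a lower bound on $\mathcal V_K$.

(ii) The term $m=K$ in (5) shows that the rate is at least $q^2$. Suppose the rate is at most $\rho$, and let $\tilde M_K\triangleq M_*+M_K$. The term $m=1$ gives $\liminf_K\tilde M_K^{1/K}\ge1/\rho$. In particular, $\tilde M_K/M_K\to1$. For fixed $m$, the arithmetic-geometric mean inequality yields
$$\frac1K\sum_{k=1}^K\frac{\tilde M_k}{\tilde M_{k-m}}\ge\Big(\prod_{j=0}^{m-1}\frac{\tilde M_{K-j}}{M_*}\Big)^{1/K},$$
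and the right side has lower limit at least $\rho^{-m}$. The upper limit of a sequence dominates that of its Cesàro means. Hence, for every $m_0$,
$$\limsup_K\frac{M_Kr_K}{\nu^2}\ge\limsup_K\sum_{m=0}^{m_0}a_m^2\frac{\tilde M_K}{\tilde M_{K-m}}\ge\sum_{m=0}^{m_0}a_m^2\rho^{-m}.$$
Let $m_0\to\infty$. The series diverges for $\rho\le q^2$ and otherwise has the sum shown in (6). ∎

**Remark 1** For a linear symbol, $b\to0$ gives the shift example of deterministic complexity theory, and $b\to1$ gives the bound for estimating a mean. Neither limit is sharp when $q^2<\rho<q$. In that range we use $b=\rho/q$.

## 3 THE EXACT TRADE-OFF FOR CONTRACTIVE PROBLEMS

In Section 3.1, we show that the standard projection scheme meets the bounds of Lemma 2 under Assumption 2. In Section 3.2, we transfer this result to proximal point schemes.

### 3.1 A Variable Sample-size Projection Scheme

Let $\bar G_k(x)$ denote the average of $G(x,\xi)$ over the $N_k$ samples of round $k$.

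**Algorithm 1 (Projection scheme with steplength $\alpha$)**

(1.0) Let $x_0=0$ and $k=1$;

(1.1) $x_k=\Pi_X[x_{k-1}-\alpha\bar G_k(x_{k-1})]$;

(1.2) Report $\hat x_k=x_k$; set $k=k+1$ and go to (1.1).

**Theorem 1 (Exact cost of a linear rate)** Consider the problems satisfying Assumption 2.

(i) For every $\rho\in(0,1)$,
$$\mathcal C(\rho)=\begin{cases}1,&\gamma\le\rho<1,\\[2pt]1+\dfrac{(\gamma-\rho)^2}{(1-\rho)(\rho-\gamma^2)},&\gamma^2<\rho<\gamma,\\[8pt]\infty,&\rho\le\gamma^2.\end{cases}\tag{7}$$
For $\rho>\gamma^2$, the infimum is attained by Algorithm 1 with $N_k=\lfloor\rho^{-k}\rfloor$ and $\alpha=(1-\max\{\rho,\gamma\})/\mu$.

(ii) Let $0<\rho<\gamma$ and $\alpha=2/(L+\mu)$. Suppose the numbers $N_k=N_1\rho^{1-k}$, $1\le k\le K$, are positive integers and
$$D^2\ge D_0^2\triangleq\frac{(1+\rho)\alpha^2\nu^2}{\rho(1-\gamma^2)N_1}.$$
Then the least value of $r_K$ over all schemes with these sample-sizes is
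$$\gamma^{2K}D^2+\alpha^2\nu^2\sum_{k=1}^K\frac{\gamma^{2(K-k)}}{N_k},\tag{8}$$
and Algorithm 1 attains it.

*Proof.* Let $0<\alpha\le2/(L+\mu)$ and $\theta\triangleq1-\alpha\mu$. The map $I-\alpha F$ is a convex combination of $I$ and $I-\frac2{L+\mu}F$, so it is $\theta$-Lipschitz. Since $x^*=\Pi_X[x^*-\alpha F(x^*)]$ and the noise is conditionally unbiased, Algorithm 1 satisfies
$$r_k\le\theta^2r_{k-1}+\alpha^2\nu^2/N_k,\qquad r_0\le D^2.\tag{9}$$
For the lower bounds, take $\psi(w)=\frac{L+\mu}2(1-\gamma w)$. Multiplication by $\psi$ satisfies Assumption 2. In (3) we have $q=\gamma$, $h=0$, and $R=\frac2{L+\mu}=\frac{1-\gamma}\mu$.

(i) The case $\rho\le\gamma^2$ is contained in Lemma 2, so let $\rho>\gamma^2$. The stated steplength gives $\theta=\max\{\rho,\gamma\}$, and $\theta^2<\rho$. Unrolling (9) and using dominated convergence, we obtain
$$\limsup_K\rho^{-K}r_K\le\frac{\alpha^2\nu^2\rho}{\rho-\theta^2}.$$
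Since $M_K\le\rho^{-K}/(1-\rho)$, the scheme has rate at most $\rho$ and cost at most
$$\frac{\rho(1-\theta)^2}{(1-\rho)(\rho-\theta^2)}=1+\frac{(\theta-\rho)^2}{(1-\rho)(\rho-\theta^2)}.$$
This is the right side of (7). Conversely, (6) becomes
$$\mathcal C(\rho)\ge\frac{(1-\gamma)^2(\rho-\gamma^2b^2)}{(1-\gamma b)^2(\rho-\gamma^2)},\qquad0<b<1.$$
Letting $b\to1$ gives $\mathcal C(\rho)\ge1$. If $\rho<\gamma$, the choice $b=\rho/\gamma$ gives $\frac{\rho(1-\gamma)^2}{(1-\rho)(\rho-\gamma^2)}$, which equals the upper bound.

(ii) The upper bound is (9) with $\theta=\gamma$. For the lower bound, first let $D=D_0$ and take $b=\rho/\gamma$. Then
$$a_0=\frac\alpha{1-\rho},\qquad a_m^2=a_0^2(\gamma^2-\rho^2)\gamma^{2m-2}\quad(m\ge1).$$
Multiplying the two geometric series shows that $e/\psi=a_0e+\sum_{m\ge1}a_mw^m$. Therefore
$$\|e/\psi\|^2=\sum_{m\ge0}a_m^2=a_0^2\,\frac{1-\rho^2}{1-\gamma^2}.$$
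It follows that $M_*=\rho N_1/(1-\rho)$ and $M_*+M_j=M_*\rho^{-j}$ for $0\le j\le K$. At a horizon $k\le K$, the right side of (5) is thus
$$\underline r_k=\frac{\nu^2a_0^2}{M_*}\big[\rho^k+(\gamma^2-\rho^2)B_k\big],\qquad B_k\triangleq\sum_{m\ge1}\gamma^{2m-2}\rho^{\max\{k-m,0\}}.$$
We have $\underline r_0=D_0^2$ and $B_k=\rho^{k-1}+\gamma^2B_{k-1}$. Consequently,
$$\underline r_k-\gamma^2\underline r_{k-1}=\frac{\nu^2a_0^2}{M_*}\rho^k(1-\rho)=\frac{\alpha^2\nu^2}{N_k}.$$
This is (9) with equality, which proves (8) for $D=D_0$.

If $D>D_0$, keep these $A,v,e$ and apply Lemma 1 to $A\oplus A$, $v\oplus v'$ and $e\oplus0$. Here $v'$ is a multiple of $1/\psi$ with $\|v'\|^2=D^2-D_0^2$. The first summand contributes at least $\underline r_K$ to (2). In the second summand, $Av'$ is constant, so $\sum_iP_i(A)Av'$ is a polynomial in $w$ of degree less than $K$. The coefficients of $v'$ are proportional to $\gamma^m$, $m\ge0$. This summand therefore contributes at least $\gamma^{2K}(D^2-D_0^2)$, and the total is (8). ∎

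**Remark 2** Part (i) allows arbitrary deterministic sample-sizes, so neither irregular schedules nor the reuse of samples improves on geometric growth. It concerns guarantees that hold at every late round. If only one known horizon $K$ matters and the schedule is free, (9) with $\theta=\gamma$ shows that the penalty can be avoided asymptotically by slowing the growth factor to $1/\gamma$ for the last $\sqrt K$ rounds. Part (ii) shows that knowing the horizon does not help for the geometric schedules considered there.

### 3.2 Consequences for Stochastic Proximal Point Schemes

Let $T$ be a maximal monotone operator on $\mathbb R^n$, possibly set-valued. For $\lambda>0$, let $J^T_\lambda\triangleq(I+\lambda T)^{-1}$ and $T_\lambda\triangleq(I-J^T_\lambda)/\lambda$. Jalilzadeh and Shanbhag (2019, Section 3.2) seek a zero of $T$ through the update
$$u_k=u_{k-1}-\eta\lambda\big(T_\lambda(u_{k-1})+w_k\big),\qquad\mathbb E\|w_k\|^2\le\nu^2/N_k,\tag{10}$$
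with $\eta\in(0,2)$. In this model a round is one noisy evaluation of $T_\lambda$, and $N_k$ measures its precision. The work of an inner solver is not counted.

**Theorem 2 (Optimality of the relaxed proximal point scheme)** Consider all maximal $\sigma$-strongly monotone operators whose zero lies within distance $D$ of $u_0=0$. Suppose the errors $w_k$ are conditionally unbiased. Then $\mathcal C(\rho)$ is given by (7) with
$$\mu=\frac\sigma{1+\lambda\sigma},\qquad\gamma=\frac1{1+2\lambda\sigma}.$$
For $\rho>\gamma^2$, it is attained by (10) with $N_k=\lfloor\rho^{-k}\rfloor$ and
$$\eta=\Big(1+\frac1{\lambda\sigma}\Big)\big(1-\max\{\rho,\gamma\}\big)\in(0,1+\gamma].$$

*Proof.* Let $F=T_\lambda$. The graph of $T$ is $\{(u-\lambda F(u),F(u)):u\in\mathbb R^n\}$. Write $\Delta u$ and $\Delta F$ for the differences between two points and between their images. Strong monotonicity of $T$ reads
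$$\big\langle(1+\lambda\sigma)\Delta F-\sigma\Delta u,\ \Delta u-\lambda\Delta F\big\rangle\ge0.$$
This is (1) with the stated $\mu$ and with $L=1/\lambda$. Conversely, if $F$ satisfies (1) on $\mathbb R^n$, the same graph defines a $\sigma$-strongly monotone operator $T$ with $T_\lambda=F$. It is maximal by Minty's theorem, since $I+\lambda T$ is onto.

The two classes therefore coincide. The lower bound of Theorem 1 applies because an average of $N_k$ i.i.d. errors is an admissible $w_k$. The upper bound applies because (10) is Algorithm 1 with $\alpha=\eta\lambda$, and (9) uses only conditional unbiasedness and the variance bound. ∎

## 4 LIMITS FOR STRONGLY MONOTONE AND LIPSCHITZ MAPS

Under Assumption 1, we may use symbols with a larger range. After dividing $G$ by $L$, we have $L=1$ and $\mu=1/\kappa=\cos\vartheta$ for some $\vartheta\in(0,\pi/2)$. Define
$$\Omega_\vartheta\triangleq\{z\in\mathbb C:|z|\le1,\ \operatorname{Re}z\ge\cos\vartheta\},\qquad p\triangleq\frac\pi{2\pi-\vartheta},\qquad q_\kappa\triangleq\frac{\sin(p\vartheta)}{\sin(p(\pi-\vartheta))}.$$
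We also allow $\vartheta=\pi/2$, which gives the half-disc. Conformal maps of such regions govern the deterministic rates for affine problems (Shugart and Altschuler 2025). We record the facts that we need.

**Lemma 3** There is a conformal map $\psi_\vartheta$ from $|w|>1$ onto $\mathbb C\setminus\Omega_\vartheta$, with real Laurent coefficients and a simple pole at infinity, that extends to a homeomorphism of the boundaries. It satisfies $\psi_\vartheta(1)=\cos\vartheta$ and $\psi_\vartheta(1/q_\kappa)=0$. It extends analytically in $(\vartheta,w)$ to a neighborhood of $(\pi/2,1)$, and $\psi'_{\pi/2}(1)=-1/c_*$.

*Proof.* The map $\zeta=(z-e^{-i\vartheta})/(e^{i\vartheta}-z)$ takes the exterior of $\Omega_\vartheta$ in the Riemann sphere onto the sector $0<\arg\zeta<2\pi-\vartheta$, and sends $\infty$ to $-1$. Hence
$$w=-e^{ip\pi}\,\frac{\zeta^p-e^{-ip\pi}}{\zeta^p-e^{ip\pi}}$$
maps this exterior onto $|w|>1$, fixes $\infty$, and extends to a homeomorphism of the boundaries. Let $\psi_\vartheta$ be its inverse. At $z=\cos\vartheta-\sin\vartheta\cot\varphi$ we have $\zeta=e^{i(\pi-2\varphi)}$, and so
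$$\psi_\vartheta\Big(\frac{\sin(p(\pi-\varphi))}{\sin(p\varphi)}\Big)=\cos\vartheta-\sin\vartheta\cot\varphi,\qquad0<\varphi\le\pi/2.$$
Thus $\psi_\vartheta$ is real on $[1,\infty)$. The two stated values correspond to $\varphi=\pi/2$ and $\varphi=\vartheta$. At $\vartheta=\varphi=\pi/2$, the argument of $\psi_\vartheta$ has $\varphi$-derivative $-\frac43\cot\frac\pi3=-c_*$, while the right side has derivative one. The inverse function theorem gives the remaining claims. ∎

For the upper bound, we use a semi-iterative method of the classical kind generated by a conformal map (Niethammer and Varga 1983). For $0<c<c_*$, let
$$\chi(w)\triangleq\psi_{\pi/2}\Big(1+\frac{c_*}c(w-1)\Big)=\sum_{j\le1}\chi_jw^j.$$
If $|w|\ge1$ and $w\ne1$, the argument of $\psi_{\pi/2}$ has modulus greater than one, so $\chi(w)\notin\Omega_{\pi/2}$. By Lemma 3, $\chi$ is holomorphic on a neighborhood of $|w|\ge1$, with $\chi(1)=0$, $\chi'(1)=-1/c$ and $\chi_1\ne0$.

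**Algorithm 2 (Semi-iterative scheme with parameter $c$)**

(2.0) Let $y_j=0$ for $j\le1$, and let $k=1$;

(2.1) $y_{k+1}=\chi_1^{-1}\big(\bar G_k(y_k)-\sum_{j\le0}\chi_jy_{k+j}\big)$, using $N_k=\lceil\rho^{-k}\rceil$ samples;

(2.2) Report $\hat x_k=y_{k+1}$; set $k=k+1$ and go to (2.1).

Let $\mathcal C_{\rm aff}$ denote $\mathcal C$ for the problems under Assumption 1 with $X=\mathbb R^n$ and $G(x,\xi)=A(x-x^*)+\xi$. Clearly $\mathcal C\ge\mathcal C_{\rm aff}$. Define $\Phi(t)\triangleq1$ for $0<t\le1$ and $\Phi(t)\triangleq\frac1{t(2-t)}$ for $1<t<2$.

**Theorem 3 (Rate and cost under Assumption 1)** Consider the problems satisfying Assumption 1, and fix $s\in(0,2c_*)$.

(i) No scheme has rate below $q_\kappa^2$, and $\mathcal C(q_\kappa^2)=\infty$. Moreover, $\kappa(1-q_\kappa)\to c_*$ as $\kappa\to\infty$.

(ii) $\liminf_{\kappa\to\infty}\mathcal C(1-s/\kappa)\ge\Phi(s/c_*)$.

(iii) $\lim_{\kappa\to\infty}\mathcal C_{\rm aff}(1-s/\kappa)=\Phi(s/c_*)$.

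*Proof.* (i) The function $\psi_\vartheta$ is a symbol with $q=q_\kappa$. Its values on the circle lie in $\Omega_\vartheta$, so multiplication by it satisfies Assumption 1, and Lemma 2 applies. As $\kappa\to\infty$, we have $q_\kappa\to1$. Lemma 3 then gives
$$0=\psi_\vartheta(1/q_\kappa)=\frac1\kappa-\frac{1+o(1)}{c_*}\Big(\frac1{q_\kappa}-1\Big),$$
which is the stated limit.

(ii) All our lower bounds use affine maps with additive noise, so we prove the bound for $\mathcal C_{\rm aff}$. For $s\le c_*$, the proof of Theorem 1 already gives $\mathcal C_{\rm aff}\ge1$.

Let $s>c_*$ and $\rho=1-s/\kappa$. For large $\kappa$ we have $q_\kappa^2<\rho<q_\kappa$, and we take $b=\rho/q_\kappa$, which tends to one. By Lemma 3, $R\to c_*$. By the same lemma and Taylor's formula, the function
$$h(w)=\frac1{\psi_\vartheta(w)}-\frac1{\psi_\vartheta'(1/q_\kappa)(w-1/q_\kappa)}$$
is bounded near $w=1$, uniformly for large $\kappa$. Thus $a_0=(1+o(1))R/(1-\rho)$, and (6) yields
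$$\mathcal C_{\rm aff}(\rho)\ge(1+o(1))\frac{\mu^2R^2\rho}{(1-\rho)(\rho-q_\kappa^2)}\longrightarrow\frac{c_*^2}{s(2c_*-s)}.$$

(iii) It remains to prove the upper bound. Let $\rho=1-s/\kappa$. Fix $c\in(s/2,c_*)$ and $\varepsilon>0$ with $(1+\varepsilon)s<2c$, and run Algorithm 2.

We first establish stability. Write $w=\exp(-t+i\omega)$. For small $\omega\neq0$, the point $\chi(e^{i\omega})$ is near zero and outside the half-disc, so its real part is negative. Since $\chi'(1)=-1/c$, there is an $\omega_0\in(0,\pi)$ such that, for $|\omega|\le\omega_0$ and $0\le t\le\omega_0$,
$$\operatorname{Re}\chi(w)\le\frac{(1+\varepsilon)t}c,\qquad-\frac{\partial}{\partial\omega}\operatorname{Im}\chi(w)\ge\frac1{(1+\varepsilon)c}.\tag{11}$$
Let $\tau\triangleq-\frac12\log\rho$ and $\mu'\triangleq\mu-(1+\varepsilon)\tau/c$. Then $\mu'/\mu\to1-\frac{(1+\varepsilon)s}{2c}>0$. For large $\kappa$ and $0\le t\le\tau$, we have two cases.

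- If $|\omega|\le\omega_0$, then $\operatorname{Re}\chi(w)\le\mu-\mu'$ by (11).
- If $\omega_0\le|\omega|\le\pi$, compactness gives $\operatorname{dist}(\chi(w),\Omega_{\pi/2})\ge\delta$ for some $\delta>0$ independent of $\kappa$.

Thus $\chi$ avoids $\Omega_\vartheta$ on $|w|\ge\sqrt\rho$. By compactness, it stays a positive distance from $\Omega_\vartheta$ on $|w|\ge\varrho$ for some $\varrho<\sqrt\rho$. The numerical range of $A$ lies in $\Omega_\vartheta$, so $\|(zI-A)^{-1}\|\le1/\operatorname{dist}(z,\Omega_\vartheta)$. Consequently,
$$H(w)\triangleq(\chi(w)I-A)^{-1}=\sum_{m\ge1}H_mw^{-m}$$
is bounded on $|w|\ge\varrho$, uniformly in $A$ and in the dimension.

Let $\bar\xi_k$ be the average noise of round $k$. In terms of formal series, step (2.1) gives
$$\sum_{k\ge1}(y_k-x^*)w^{-k}=H(w)\Big(\sum_{k\ge1}\bar\xi_kw^{-k}-\frac{\chi(w)}{w-1}\,x^*\Big).$$
The function $\chi(w)/(w-1)$ is bounded and holomorphic on $|w|\ge\varrho$. Cauchy's estimate and the independence of the samples now give, uniformly over the class,
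$$\mathbb E\|\hat x_K-x^*\|^2\le\mathcal O(\varrho^{2K})D^2+\rho^{K+1}\,\mathbb E\sum_{m\ge1}\rho^{-m}\|H_m\xi\|^2.\tag{12}$$
By Parseval's identity, the last sum equals $\frac1{2\pi}\int_{-\pi}^\pi\|H(\sqrt\rho\,e^{i\omega})\xi\|^2d\omega$. The range $|\omega|\ge\omega_0$ contributes at most $\delta^{-2}\|\xi\|^2$.

For $|\omega|\le\omega_0$, let $B\triangleq A-(\mu-\mu')I$, which is $\mu'$-strongly monotone. Let $y\triangleq\operatorname{Im}\chi(\sqrt\rho\,e^{i\omega})$ and $W\triangleq B-iyI$. Then $A-\chi I=W+aI$ for some $a\ge0$. We have $\|(W+aI)z\|\ge\|Wz\|$ for every $z$. Taking $z=(W+aI)^{-1}W^{-1}\xi$ gives $\|H\xi\|\le\|W^{-1}\xi\|$. We change variables using (11) and apply Plancherel's theorem. This range contributes at most
$$\frac{(1+\varepsilon)c}{2\pi}\int_{\mathbb R}\|(B-iyI)^{-1}\xi\|^2dy=(1+\varepsilon)c\int_0^\infty\|\exp(-tB)\xi\|^2dt\le\frac{(1+\varepsilon)c}{2\mu'}\|\xi\|^2.$$

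Since $\rho^KM_K\to1/(1-\rho)$, inequality (12) shows that the scheme has rate at most $\rho$ and cost at most
$$\frac{\mu^2}{1-\rho}\Big(\frac{(1+\varepsilon)c}{2\mu'}+\frac1{\delta^2}\Big)\ \xrightarrow[\kappa\to\infty]{}\ \frac{(1+\varepsilon)c^2}{s\,(2c-(1+\varepsilon)s)}.$$
Letting $\varepsilon\to0$ and then $c\uparrow\min\{s,c_*\}$ gives $\Phi(s/c_*)$. ∎

**Remark 3** An iteration of (**VS-Ave**) takes two rounds, so its stated rate corresponds to $s=1/2$ for large $\kappa$. By Theorem 3, no scheme can enlarge this exponent by more than a factor of $4c_*\approx3.08$. No scheme whose cost tends to one can enlarge it by more than $2c_*\approx1.54$.

## 5 NUMERICAL ILLUSTRATION

Table 1 evaluates (7) at $\rho=\gamma^t$, where $t=2$ is the deterministic rate. No simulation is involved. As $\kappa\to\infty$, formula (7) tends to $\Phi(t)$, the curve that also appears in Theorem 3.

*Table 1: The least cost $\mathcal C(\gamma^t)$ under Assumption 2.*

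| | $t\le1$ | $t=1.25$ | $t=1.5$ | $t=1.75$ | $t=1.9$ | $t=2$ |
|---|---|---|---|---|---|---|
| $\kappa=3$ | 1 | 1.06 | 1.32 | 2.24 | 5.10 | $\infty$ |
| $\kappa\to\infty$ | 1 | 1.07 | 1.33 | 2.29 | 5.26 | $\infty$ |

In both rows, three quarters of the deterministic exponent costs about one third more samples. Ninety-five percent of it costs about five times as many.

## 6 CONCLUDING REMARKS

For contractive SVIs, and for unbiased evaluations of the Yosida approximation of a strongly monotone operator, we determined exactly how many samples a sustained linear rate requires. Half of the deterministic exponent is free, every faster rate has the price (7), and the simplest schemes are optimal. The lower bounds use problems whose dimension grows with the horizon, and they assume sample-sizes fixed in advance. Under strong monotonicity and Lipschitz continuity alone, our lower bound is sharp as $\kappa\to\infty$ for unconstrained affine maps with additive noise. Whether nonlinear maps in that class are strictly harder remains open.
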